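# Minimum-Norm Interpolating Deep ReLU Networks Are Stable, with a Sharp Dependence on Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

El Harzli et al. (2026) gave sufficient conditions for the algorithmic stability of minimum-norm interpolation with homogeneous ReLU networks of depth $L$. They assume a teacher of depth $L^*$ whose layers have Frobenius norm at most $B$, a stable sub-network, and a layer of nearly rank one. Their constant is exponential in $L$. We show that the teacher assumption alone suffices, and we determine the dependence on depth. Let $B\ge2$, $L\ge\max(2L^*,6)$ and $\rho=(B/\sqrt2)^{L^*}$. We identify an explicit factor $\Lambda$, lying between $e^{\sqrt{L\ln\rho}}$ and $\rho\,e^{\sqrt{L\ln\rho}}$, with three properties. 1) Resampling one of $n$ examples changes the prediction by $\tilde O(L^4\Lambda/\sqrt{n\beta})$ with probability $1-\beta$, for all widths and input dimensions. 2) Given a stable sub-network and a low-rank layer, stability passes to the output with factor $50L\Lambda$, in place of $B^{2L-k+1}$ and $B^{3L-k+1}$. 3) The first bound is optimal for exact global minimizers, up to logarithms and polynomial factors in depth and width. For a fixed teacher budget, the sample size needed for stability therefore grows as $e^{\Theta(\sqrt L)}$.

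## 1 Introduction

**Background and motivation.** An algorithm is stable if its predictions change little when one training example is resampled, and stability is a standard route to generalization (Bousquet and Elisseeff, 2002; Kutin and Niyogi, 2002). El Harzli et al. (2026) studied this property for the algorithm that fits labels $\pm1$ exactly with a deep ReLU network of least parameter norm.

Their main theorem assumes that the data are fitted by a teacher with layers of norm at most $B$. It also assumes that the sub-network at position $k$ is $\epsilon$-stable and that layer $k$ has stable rank at most $1+a\epsilon$. It then gives stability of order
$$\big(1+B^{2L-k+1}+aB^{3L-k+1}\big)\,\epsilon .\tag{1}$$
Whether a stable sub-network exists is left open, and so is the stability of the algorithm itself. The authors also ask whether the factor can be lowered to $B^L$ when $k=L-1$.

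One can avoid the structural assumptions at an exponential price. The Rademacher bound of Golowich et al. (2018), combined with the fast rates of Srebro et al. (2010), controls the test error of an interpolant through the product of its Frobenius norms. For a network that fits both labels, this product is always at least $2^{L/2}$ (Lemma 8). Other bounds use the product of spectral norms (Bartlett et al., 2017; Shamir, 2026), and so do not directly say what a given teacher costs at a given depth.

**Technical contributions.** We prove stability from the teacher assumption alone, with a constant $\Lambda=e^{\Theta(\sqrt L)}$. We show that the same constant replaces the exponential factors in (1), and that it cannot be improved. Three arguments give these results.

- A network that outputs both signs must preserve two quantities across its layers: the length of a representation, and its separation from the other class. Together they use almost all of the norm available to a minimizer. What remains can amplify a perturbation only by about $\Lambda$.
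- On a finite sample, a network of any width has a short description that reproduces it up to small perturbations of its layers. The length is nearly quadratic in the inverse accuracy, which gives the rate $n^{-1/2}$.
- A deep network can spend its spare norm on amplifying a weak memorized signal by $\Lambda$. We construct data on which this is strictly cheaper than every accurate solution, so that every global minimizer is inaccurate.

**Paper organization.** Section 2 fixes notation. Section 3 states the results, and Section 3.1 proves them. The appendices contain consequences, the origins of the techniques, and the proofs of the auxiliary lemmas.

## 2 Preliminaries

**Neural networks.** A network of depth $L\ge2$, width $d$ and input dimension $d_0$ has parameters $\theta=(W_1,\dots,W_L)$ and no biases. It computes
$$h_0=x,\qquad h_\ell=\sigma_\ell(W_\ell h_{\ell-1}),\qquad N(x;\theta)=h_L\in\mathbb R,$$
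where $\sigma_\ell(z)=z_+$ coordinatewise for $\ell<L$, and $\sigma_L$ is the identity. We call $\theta$ *$b$-bounded* if $\|W_\ell\|_F\le b$ for all $\ell$, and we set $\Pi(\theta)=\prod_\ell(\|W_\ell\|_F/\sqrt2)$. Unmarked vector norms are Euclidean. The letters $c,C$ denote positive universal constants.

**Training set.** The training set consists of $n$ independent examples $(x_i,y_i)$ from a distribution on $\mathcal X\times\{-1,1\}$, where $\mathcal X$ is the unit ball. Resampling replaces $(x_i,y_i)$ by an independent copy $(x^{(i)},y^{(i)})$.

**Minimum-norm interpolation.** The algorithm $\mathcal T$ returns a minimizer of $\sum_\ell\|W_\ell\|_F^2$ subject to $N(x_j;\theta)=y_j$ for all $j$. Ties are broken by an arbitrary measurable rule. Its outputs before and after resampling are $\hat\theta$ and $\hat\theta^{(i)}$.

**Algorithmic stability.** We call $\mathcal T$ *$\beta$-uniformly $\epsilon$-stable* if for every $i$, with probability at least $1-\beta$, the inequality
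$$|N(x;\hat\theta)-N(x;\hat\theta^{(i)})|\le\epsilon$$
holds at the inserted input $x^{(i)}$, at the removed input $x_i$, and at an independent test input. El Harzli et al. (2026) use the inserted input in the proof of their main theorem and an independent input in their counterexample. This definition covers both.

**The depth factor.** For $r\ge1$, let
$$\Lambda_L(r)=r\Big(1+\sqrt{1-r^{-4/L}}\Big)^{L/2}.$$
Equivalently, $\ln\Lambda_L(r)=\frac L2\,g\big(\frac{2\ln r}{L}\big)$ with $g(u)=\operatorname{arccosh}(e^u)$. The function $g$ is increasing and concave, and $\sqrt{2u}\le g(u)\le u+\sqrt{2u}$. Hence $\Lambda_L(r)$ is nondecreasing in $r$ and in $L$, and
$$e^{\sqrt{L\ln r}}\le\Lambda_L(r)\le r\,e^{\sqrt{L\ln r}},\qquad \Lambda_L(rr')\le\Lambda_L(r)\Lambda_L(r').\tag{2}$$
We will also use
$$\Lambda_L(re^{3/L})\le26\,\Lambda_L(r),\qquad \Lambda_{L'}(r)\ge2^{-(L-L')/2}\Lambda_L(r)\quad(L'\le L).\tag{3}$$
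The first inequality follows from (2) and $L\ge2$. The second holds because the bracket in the definition is at most $2$ and is nonincreasing in $L$.

## 3 From admissibility to prediction stability

Our only standing assumption is the data assumption of El Harzli et al. (2026), which comes from Timor et al. (2023).

**Assumption 1 ($B$-admissibility).** Almost surely, the training set is interpolated by a $B$-bounded network of width $d$ and depth $L^*$, where $2\le L^*\le L$.

We take $B\ge\sqrt2$, which is necessary when both labels occur (Lemma 8). Set
$$\rho=(B/\sqrt2)^{L^*},\qquad \Lambda=\Lambda_L(\rho),\qquad \bar\Lambda=\max(\Lambda,B^{L^*}).$$
We always have $\bar\Lambda\le B^L$. The term $B^{L^*}$ is needed only for training sets with a single label. If $B\ge2$ and $L\ge2L^*$, then $\bar\Lambda=\Lambda$, because $\Lambda_{2L^*}(\rho)\ge\rho(1+2^{-1/2})^{L^*}\ge B^{L^*}$.

**Main result 2 (sketch).** *Under Assumption 1, $\mathcal T$ is $\beta$-uniformly $\tilde O\big(L^4\bar\Lambda/\sqrt{n\beta}\big)$-stable.*

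This requires neither a stable sub-network nor a low-rank layer. A sub-network could be stable at a rate faster than $n^{-1/2}$, so we also strengthen the conditional statement.

**Main result 3 (sketch).** *Suppose that the sub-network at position $k$ is $\epsilon$-stable and that layer $k$ is within relative distance $\eta$ of rank one. Then the prediction changes by at most $50L\Lambda(\epsilon+\eta)$.*

For a fixed teacher budget and any $k$, this factor is $e^{O(\sqrt L)}$. At large depth it is far below the factor $B^L$ that El Harzli et al. asked for. Their proof uses $\eta=a\epsilon$, although a stable rank of $1+a\epsilon$ guarantees only $\eta\le\sqrt{2a\epsilon}$. We therefore state the result in terms of $\eta$. Appendix A shows that the square root is needed.

**Main result 4 (sketch).** *For $B\ge2$ and every width $d\ge3$, there are $B$-admissible distributions on which $\mathcal T$ is not $\beta$-uniformly $\epsilon$-stable for*
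$$\epsilon=c\,L^{-7}d^{-5}\min\big(1,\Lambda/\sqrt{n\beta}\big).$$

The two bounds match in $n$ and $\beta$ up to logarithms. They also match in the exponent $\sqrt{L\ln\rho}$, including its constant.

### 3.1 Proof of the main results

#### 3.1.1 Stability without a low-rank layer

The precise form of Main result 2 is as follows.

**Theorem 5.** *Suppose that Assumption 1 holds and $n\ge2$. For an independent example $(x,y)$ and every $\epsilon\in(0,1]$,*
$$\mathbb P\big(|N(x;\hat\theta)-y|>\epsilon\big)\le\frac{CL^8\bar\Lambda^2\ln^5n}{n\epsilon^2}.\tag{4}$$
*Consequently, $\mathcal T$ is $\beta$-uniformly $\epsilon$-stable with*
$$\epsilon=CL^4\bar\Lambda\sqrt{\frac{\ln^5n}{n\beta}},$$
*whenever this quantity is at most $1$.*

**Some proof ideas.** Suppose that a layer of norm $b$ stretches the current representation by $r$. It can then stretch a transverse displacement by at most $s=\sqrt{b^2-r^2}$. Fitting both labels forces $\prod r_\ell\ge1$ and $\prod s_\ell\ge1$. A minimizer has $b^2=2+O(1/L)$, so $r_\ell$ and $s_\ell$ are on average within $O(L^{-1/2})$ of $1$. Over $L$ layers, perturbations grow by $e^{O(\sqrt L)}$. We then treat the error of a compressed network as such a perturbation.

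**Definition 6 (gain and perturbed pass).** Fix $b>0$, a $b$-bounded network and $x\in\mathcal X$. Let
$$r_\ell=\frac{\|h_\ell\|}{\|h_{\ell-1}\|},\qquad s_\ell=\sqrt{b^2-r_\ell^2},\qquad P_\ell=\prod_{j\le\ell}\max(r_j,s_j),$$
with $0/0=0$ and $P_0=1$. We call $P_L$ the *gain at $x$*.

A *perturbed pass* at $x$ is a sequence $\tilde h_0=x$, $\tilde h_\ell=\sigma_\ell(W_\ell\tilde h_{\ell-1}+\zeta_\ell)$. Its *size* is the least $\delta$ such that $\zeta_1=0$ and $\|\zeta_\ell\|\le\delta b^2\|\tilde h_{\ell-2}\|$ for $2\le\ell\le L$. The size is infinite if there is no such $\delta$.

Directly from the definition,
$$\|h_\ell\|\le P_\ell,\qquad bP_{\ell-1}\le\sqrt2\,P_\ell .\tag{5}$$
The next five lemmas are proved in Appendix C.

**Lemma 7 (norm of a minimizer).** *Let $\theta$ have depth at most $L$, width $d\ge2$ and nonzero layers. Its function is computed by a $\sqrt2\,\Pi(\theta)^{1/L}$-bounded network of depth $L$ and width $d$. If $\theta$ interpolates the training set, then $\hat\theta$ obeys the same bound. Under Assumption 1, $\hat\theta$ is $b$-bounded with*
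$$b=\sqrt2\,\rho^{1/L}\ \text{ if both labels occur},\qquad b=B^{L^*/L}\ \text{ otherwise}.\tag{6}$$

**Lemma 8 (two signs bound the gain).** *Let a network be $b$-bounded, and put $R=(b/\sqrt2)^L$. Suppose that its outputs at $x,x'\in\mathcal X$ have opposite signs and absolute values at least $\gamma>0$. Then $R\ge\gamma$, and the gain at $x$ is at most $\gamma\,\Lambda_L(R/\gamma)$.*

**Lemma 9 (propagation).** *Every perturbed pass satisfies*
$$|\tilde h_L-h_L|\le LP_L\sum_{\ell=1}^L\frac{\|\zeta_\ell\|}{P_\ell}.$$
*If its size is at most $\delta\le1/(4L^2)$, then $|\tilde h_L-h_L|\le4L^2\delta P_L$.*

Lemma 8 is weak at inputs where the output is near zero. The next lemma shows that a small perturbation cannot move such an output close to a label.

**Lemma 10 (robustness near the labels).** *Under Assumption 1, take $b$ as in (6). Consider a perturbed pass of $\hat\theta$ at $x\in\mathcal X$, of size at most $\delta\le1/(4L^3\bar\Lambda)$. If $\max(|h_L|,|\tilde h_L|)\ge1-1/L$, then*
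$$|\tilde h_L-h_L|\le104\,L^2\bar\Lambda\,\delta .$$

**Lemma 11 (compression).** *Fix a finite set $Z\subset\mathcal X$, a number $b>0$ and an integer $K\ge1$. There is a family $\mathcal G$ of at most $(2|Z|+1)^{2LK4^K}$ functions on $Z$ with the following property. For every $b$-bounded network of depth $L$ and any width, there is a random $G\in\mathcal G$ such that, for each $x\in Z$, the value $G(x)$ is the output of a perturbed pass at $x$ whose size $\delta(x)$ satisfies*
$$\mathbb E\,\delta(x)^2\le256\,LK^24^{-K}.$$

**Proof of Theorem 5.** We may assume $L^8\bar\Lambda^2/\epsilon^2\le n$, since (4) is trivial otherwise. Put
$$\tau=\frac{\epsilon}{2L},\qquad\delta=\frac{\tau}{104L^2\bar\Lambda},\qquad T=\lceil8\ln(4n)\rceil .$$
Let $K$ be the least positive integer with $256LK^24^{-K}\le\delta^2/4$. By minimality, $4^K\le CK^2L^7\bar\Lambda^2/\epsilon^2$, and hence $K\le C\ln n$.

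Draw $n$ pairs of independent examples. Independent fair coins send one member of each pair to the training set and the other to a test set. Condition on the pairs, and let $Z$ be the set of their inputs. Let $\mathcal G$ be the union of the families from Lemma 11 for the two values of $b$ in (6). This family does not depend on the coins.

Say that $G\in\mathcal G$ *flags* an example $(x,y)$ if $|G(x)-y|>\tau$. Fix the coins, and let $G$ be the random function associated with $\hat\theta$. By Markov's inequality, each $x\in Z$ has $\delta(x)\le\delta$ with probability at least $3/4$. On that event, Lemma 10 gives two implications.

- If $N(x;\hat\theta)=y$, then $(x,y)$ is not flagged.
- If $(x,y)$ is not flagged, then $|G(x)|\ge1-1/L$, and so $|N(x;\hat\theta)-y|\le2\tau\le\epsilon$.

Take $T$ independent copies of $G$. By Hoeffding's inequality and a union bound, with probability at least $1-2ne^{-T/8}\ge1/2$, every $x\in Z$ has $\delta(x)\le\delta$ for a strict majority of the copies. So there is a tuple in $\mathcal G^T$ whose majority vote flags no training example and flags every test example with error above $\epsilon$.

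Let $E$ be the number of test examples with error above $\epsilon$. Each tuple flags a set of examples that does not depend on the coins. A fixed set of at least $t$ examples avoids the training set with probability at most $2^{-t}$. Therefore $\mathbb P(E\ge t)\le|\mathcal G|^T2^{-t}$, and
$$\mathbb E E\le T\log_2|\mathcal G|+2\le CL^8\bar\Lambda^2\epsilon^{-2}\ln^5n .$$
Averaging over the pairs and dividing by $n$ proves (4).

For stability, note that $\hat\theta$ fits the removed example and $\hat\theta^{(i)}$ fits the inserted one. In the four remaining combinations of a network and an evaluation point, the point is independent of the network. Apply (4) with $\epsilon/2$ to each of them and take a union bound. ∎

#### 3.1.2 Stability with a low-rank layer

Let $1\le k\le L-1$, and write $W_k=\lambda_ku_kv_k^\top+E_k$, where the first term is the leading singular component. As in El Harzli et al. (2026), the *sub-network* at position $k$ is $f_k(x;\theta)=v_k^\top h_{k-1}(x)$. Their proof applies sub-network stability at the inserted input and at one shared training input. We use it in the same way.

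**Theorem 12.** *Consider two $B$-admissible training sets, each containing both labels, with minimizers $\hat\theta$ and $\hat\theta'$. Let $(x,y)$ belong to the second set, and let $(x_0,y)$ belong to both. Suppose that*

1. *$\|E_k\|_2\le\eta\|W_k\|_F$ in both networks, and*
2. *$|f_k(\cdot\,;\hat\theta)-f_k(\cdot\,;\hat\theta')|\le\epsilon$ at $x$ and at $x_0$.*

*If $\epsilon+\eta\le1/(16L^2\Lambda)$, then*
$$|N(x;\hat\theta)-N(x;\hat\theta')|\le50\,L\Lambda\,(\epsilon+\eta).$$

The statement is deterministic. If its hypotheses hold with probability $1-\beta$ for $\hat\theta'=\hat\theta^{(i)}$ and $x=x^{(i)}$, then so does its conclusion.

**Proof.** Take $b=\sqrt2\rho^{1/L}\ge\sqrt2$, so that $P_\ell\ge1$ for all $\ell$. Put $\tau=2L\Lambda(\epsilon+\eta)\le1/(8L)$. Write $f,f'$ for the two sub-networks, and $\bar N,\bar N'$ for the two networks with $E_k$ deleted.

By Lemma 8, each minimizer has gain at most $\Lambda$ at its own training inputs. At such an input we apply Lemma 9 and (5) twice.

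First, deleting $E_k$ is a perturbation with $\|\zeta_k\|\le\sqrt2\eta P_k$. Thus $\bar N$ and $\bar N'$ fit their respective training labels to within $\tau$.

Second, the perturbation $\zeta_k=-W_kh_{k-1}$ makes the output zero and has norm at most $\sqrt2P_k(|f_k|+\eta)$. Thus $1\le\sqrt2L\Lambda(|f_k|+\eta)$, which gives $|f_k|\ge1/(2L\Lambda)$. It follows that
$$\frac{f(x)}{f'(x)},\ \frac{f'(x_0)}{f(x_0)}\in[1-\tau,1+\tau].$$

The network $\bar N'$ is a positively homogeneous function of the scalar $f'$, and it takes both signs. Each sign therefore corresponds to one half-line of values of $f'$. Since $x$ and $x_0$ have the same label,
$$\frac{f'(x)}{f'(x_0)}=\frac{\bar N'(x)}{\bar N'(x_0)}\in\Big[\frac{1-\tau}{1+\tau},\frac{1+\tau}{1-\tau}\Big].$$
In particular $f(x)/f(x_0)>0$. Homogeneity and $\tau\le1/16$ now give
$$y\bar N(x)=y\bar N(x_0)\frac{f(x)}{f(x_0)}\in\Big[\frac{(1-\tau)^4}{1+\tau},\frac{(1+\tau)^4}{1-\tau}\Big]\subset[1-6\tau,1+6\tau].$$

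It remains to restore $E_k$ at $x$. Apply Lemma 8 to $\bar N$ with $\gamma=1-1/L$, using $x$ and a training input of label $-y$. By (3), the gain of $\bar N$ at $x$ is at most $26\Lambda$. Lemma 9 then gives
$$|N(x;\hat\theta)-\bar N(x)|\le26\sqrt2L\Lambda\eta\le19\tau.$$
Since $N(x;\hat\theta')=y$, the total difference is at most $25\tau$. ∎

#### 3.1.3 Instability at large depth

**Theorem 13.** *Let $\rho\ge2$, which holds whenever $B\ge2$. Let $L\ge\max(L^*,6)$, $d\ge3$, $n\ge1$, $0<\beta\le1/128$ and $0<\xi\le1/100$. There are an input dimension and a distribution, all of whose samples are $B$-admissible, such that for every tie-breaking rule and every $i$,*
$$\mathbb P\Big(|N(x^{(i)};\hat\theta)-N(x^{(i)};\hat\theta^{(i)})|>\frac{c\,\xi^7}{d^5}\min\Big\{1,\frac{\Lambda_L(\rho e^{-10\xi})}{\sqrt{n\beta}}\Big\}\Big)>\beta .$$

For $\xi=1/(100L)$, (2) gives $\Lambda_L(\rho e^{-10\xi})\ge\Lambda/2$, and we obtain Main result 4.

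The inputs will have $d$ small coordinates that determine the label exactly, one large coordinate that determines it approximately, and a tag that identifies the example. A first layer of width $d$ cannot retain all of the first $d+1$ coordinates. An accurate network must discard the large one, which is expensive. It is cheaper to keep it and correct the training errors using the tags.

**Parameters.** Let $m=\lfloor L/2\rfloor-2$, $\Gamma=\Lambda_{2m}(\rho e^{-10\xi})$ and $M=128\beta n$. Put
$$\omega=\xi^4\min\Big\{1,\frac{\Gamma}{3\sqrt M}\Big\},\qquad\kappa=\frac{\xi\omega}{d^2},\qquad\nu=\frac{\xi^2}{2d^2},\qquad\epsilon=\frac{\nu\kappa}{120d}.$$
Since $2m\ge L-5$, (3) shows that $\epsilon$ is at least the threshold in the theorem, for a suitable $c$.

**The distribution.** The input space is $\mathbb R^{d+1}\times\mathbb R^D$ with $D=4(n+1)^2$. Let $c_1=c_2=(1-\xi)\rho$, and let $c_j=2\xi\rho/(d-2)$ for $3\le j\le d$. Then
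$$\sum_{j=1}^dc_j=2\rho,\qquad\frac1{c_j}\le\frac{d}{2\xi\rho}.\tag{7}$$
For $q\in\mathbb R^{d+1}$, define $\iota(q)=(q_1/c_1,\dots,q_d/c_d,q_{d+1};0)$. Define $z>0$ by $z^2=(1-2\xi)^2-c_1^{-2}\ge0.7$. For $t=(t_2,\dots,t_{d+1})\in[-\kappa,\kappa]^d$, set
$$q(t)=\Big(1+\sum_{j=2}^d(t_j)_+,\ t_2,\dots,t_d,\ z+t_{d+1}\Big).$$
Let $x_+=\iota(q(0))$ and $x_-=\iota(0,1,0,\dots,0,-z)$. These vectors have norm $1-2\xi$, and $\langle x_+,x_-\rangle=-z^2$. By (7), the first $d$ coordinates of $\iota(q(t))-x_+$ have norm at most $\omega/\rho$. The whole vector has norm at most $\omega$.

With probability $1-16\beta$, an example is $(x_-,-1)$. Otherwise it is $(\iota(q(t))+\xi e_J,+1)$, where $t$ is uniform and the tag $e_J$ is an independent uniform basis vector of $\mathbb R^D$. All inputs lie in $\mathcal X$.

The teacher $x\mapsto c_1(x_1)_+-\sum_{j=2}^dc_j(x_j)_+$, written here in coordinates, fits every example. With weights of magnitude $\sqrt{c_j}$ in both layers, it has $\Pi=\rho$. Lemma 7, applied at depth $L^*$, shows that every sample is $B$-admissible.

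**Lemma 14 (memorizing is cheap).** *Suppose that the training set has at most $M$ positive examples and that their tags are distinct. Then $\hat\theta$ is $\sqrt2(\rho e^{-6\xi})^{1/L}$-bounded.*

**Lemma 15 (cheap networks are inaccurate).** *Let $N$ be a $\sqrt2(\rho e^{-6\xi})^{1/L}$-bounded network of depth $L$ and width $d$, with $N(x_-)=-1$. Then*
$$\mathbb P_t\big(|N(\iota(q(t)))-1|>\epsilon\big)\ge1/8 .$$

**Proof of Theorem 13.** Draw a tag for each of the $n$ training examples and for the inserted example, whether or not the tag is used. Each of the following events has probability at most $1/8$:

- two of these tags coincide;
- the training set has more than $M$ positive examples;
- the training set has no negative example.

Suppose that none occurs. The coordinate of the inserted tag vanishes on the training set, so minimality forces the corresponding column of $\hat W_1$ to be zero.

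Independently of these events, the inserted example is positive with probability $16\beta$ and has a uniform parameter $t$. In that case $N(x^{(i)};\hat\theta)=N(\iota(q(t));\hat\theta)$, while $N(x^{(i)};\hat\theta^{(i)})=1$. By Lemmas 14 and 15, the predictions differ by more than $\epsilon$ with probability at least
$$\tfrac58\cdot16\beta\cdot\tfrac18>\beta.\qquad∎$$

It remains to prove the two lemmas.

**Proof of Lemma 14.** Let
$$w_+=\frac{x_+}{\|x_+\|(\|x_+\|-\omega)},\qquad w_-=\frac{x_-}{\|x_-\|^2}.$$
Both have norm at most $(1-3\xi)^{-1}$. We have $w_+^\top x_-<0$ and $w_-^\top x_-=1$. Every positive training input $x_j$ satisfies $w_-^\top x_j<0$ and $w_+^\top x_j=1+g_j$, with $0\le g_j\le3\omega$.

Put $\tau_j=g_j/(\xi+\xi^2\Gamma)$ and $w_0=\xi^{-1}\sum_j\tau_je_{J_j}$, where the sum runs over positive examples. Then $w_0^\top x_j=\tau_j$, and
$$\|w_0\|\le\frac{3\omega\sqrt M}{\xi^3\Gamma}\le\xi.$$

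Let $\lambda=\Gamma^{1/(2m)}$. The definition of $\Gamma$ gives $\big((\lambda^2+\lambda^{-2})/2\big)^m=\rho e^{-10\xi}$. Use the layers below, adding one $2\times2$ identity layer before the readout if $L$ is odd. Unused neurons have zero weights.

| Layer | Positive input $x_j$ | Input $x_-$ |
|---|---|---|
| rows $w_+,w_-,w_0$ | $(1+g_j,\,0,\,\tau_j)$ | $(0,1,0)$ |
| rows $(1,0,0),(0,1,\xi)$ | $(1+g_j,\ \xi\tau_j)$ | $(0,1)$ |
| $m$ copies of $\operatorname{diag}(\lambda^{-1},\lambda)$ | $(\lambda^{-m}(1+g_j),\ \lambda^m\xi\tau_j)$ | $(0,\lambda^m)$ |
| rows $(1,-\xi),(0,1)$ | $(\lambda^{-m}(1+\xi\tau_j),\ \lambda^m\xi\tau_j)$ | $(0,\lambda^m)$ |
| $m$ copies of $\operatorname{diag}(\lambda,\lambda^{-1})$ | $(1+\xi\tau_j,\ \xi\tau_j)$ | $(0,1)$ |
| readout $(1,-1)$ | $1$ | $-1$ |

This network interpolates the training set, and
$$\Pi\le\sqrt{(1-3\xi)^{-2}+\xi^2/2}\;(1+\xi^2/2)\,\rho e^{-10\xi}\le\rho e^{-6\xi}.$$
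Lemma 7 completes the proof. ∎

**Proof of Lemma 15.** Suppose that the probability is below $1/8$. The linear map $W_1\iota:\mathbb R^{d+1}\to\mathbb R^d$ has a kernel vector $v$ with $\|v\|_\infty=1$. The function $F=N\circ\iota$ is positively homogeneous and invariant under translations along $v$. We first show that $v$ points almost along the last coordinate.

For $A\subset\{2,\dots,d\}$, let $Q_A$ be the box of parameters $t$ whose positive coordinates among $t_2,\dots,t_d$ are those indexed by $A$. Put $\ell_A(q)=q_1-\sum_{j\in A}q_j$. Then $q(Q_A)$ lies in the hyperplane $H_A=\{\ell_A=1\}$. We measure volume on $H_A$ in the coordinates $q_2,\dots,q_{d+1}$.

Let $U_A$ be the subset of $q(Q_A)$ on which $|F-1|\le\epsilon$. Call $A$ *good* if $U_A$ has more than $3/4$ of the volume of $q(Q_A)$. By Markov's inequality, more than half of the sets $A$ are good.

We claim that $|\ell_A(v)|\le\nu$ for every good $A$. Otherwise, consider the map
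$$\Psi(q)=(1-3\epsilon)q+3\epsilon\,v/\ell_A(v).$$
It preserves $H_A$. On $U_A$ we have $F\circ\Psi=(1-3\epsilon)F<1-\epsilon$, so $\Psi(U_A)$ and $U_A$ are disjoint. The map scales volume by $(1-3\epsilon)^d\ge0.9$. Their union therefore has at least $1.9\cdot\frac34$ times the volume of $q(Q_A)$.

On $q(Q_A)$, however, $\Psi$ moves each of $q_2,\dots,q_{d+1}$ by at most $6\epsilon/\nu=\kappa/(20d)$. So the union lies in a box with at most $(1+\frac1{10d})^d\le e^{0.1}$ times that volume. This contradiction proves the claim.

For each $j\in\{2,\dots,d\}$, there are two good sets that differ only in $j$. Hence $|v_j|\le2\nu$. The claim for any one good set then gives $\sum_{j\le d}|v_j|\le4d\nu<1$. Changing the sign of $v$ if necessary, we have $v_{d+1}=1$. By (7), the first $d$ coordinates of $\iota(v)$ have norm at most $\xi/\rho$.

Choose $q$ in some $U_A$, and set
$$x'=\iota(q-q_{d+1}v),\qquad x''=x_-+z\,\iota(v).$$
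Coordinate $d+1$ vanishes in both vectors, so their norms are at most $1/c_1+2\xi/\rho\le e^{4\xi}/\rho$. Invariance along $v$ gives $N(x')\ge1-\epsilon\ge e^{-\xi}$ and $N(x'')=-1$.

Multiply both vectors by $\rho e^{-4\xi}$ and apply Lemma 8 with $\gamma=\rho e^{-5\xi}$. We obtain $\rho e^{-6\xi}\ge\rho e^{-5\xi}$, a contradiction. ∎

## 4 Conclusions, limitations, and future work

Minimum-norm interpolation is stable on all admissible data, and its worst-case dependence on depth is governed by $\Lambda$. Extra depth has a superpolynomial cost, but that cost is much smaller than the product of Frobenius norms suggests.

The polynomial factors in $L$ in our two bounds do not match. The lower bound uses input dimension of order $d+n^2$ and loses a factor $d^5$, so a better rate may hold when the width is very large. It concerns the inserted input, and we have not proved a matching lower bound for stability at an independent input alone. Finally, our results concern global minimizers. Whether gradient methods reach networks of comparable gain is open.

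## Appendix A. Further implications of our results

**Generalization and sample size.** Taking $\epsilon=1/2$ in (4) bounds the expected classification error by $CL^8\bar\Lambda^2\ln^5n/n$.

Now fix $\rho\ge2$, $L^*$, $d\ge3$, $\beta\le1/128$ and a sufficiently small accuracy. Theorem 5 gives stability once
$$\ln n\ge2\sqrt{L\ln\rho}+O(\ln L).$$
Theorem 13 with $\xi=1/100$ shows that stability can fail whenever $\ln n\le2\sqrt{L\ln(0.9\rho)}$. For smaller fixed accuracies, $0.9$ can be replaced by any constant below $1$.

**Depth does not force a low-rank layer.** Consider the training set $\{(e_1,1),(e_2,-1)\}$ in $\mathbb R^2$. Identity layers followed by the readout $(1,-1)$ give $\Pi=1$, which is optimal by Lemmas 7 and 8. Every hidden layer of this minimizer has stable rank $\|W\|_F/\|W\|_2=\sqrt2$, at every depth. So Theorem 5 covers minimizers that remain bounded away from rank one.

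**The square root of the stable-rank excess is needed.** Take $L=2$, $k=1$ and a small $t>0$. Let $x=(1-t,1)$ and $w=(1,t)$. Halving all inputs below places them in $\mathcal X$ and does not affect the conclusion.

The network $N'(u)=(w^\top u)_+-(-u_1)_+$ interpolates $\{(e_1,1),(-e_1,-1),(x,1)\}$. With balanced neurons, its squared norm is $2(\|w\|+1)$. To see that this is minimal, write any interpolant as $\sum_j\alpha_j(w_j^\top u)_+$ with unit vectors $w_j$. Its squared norm is at least $2\sum_j|\alpha_j|$.

The negative example forces $\sum_{\alpha_j<0}|\alpha_j|\ge1$. For the positive examples, put $s=1-t+t^2$, so that $w=se_1+tx$. Since $\langle e_1,x\rangle\ge0$, we have $s(w_j^\top e_1)_++t(w_j^\top x)_+\le\|w\|$. Hence $\|w\|^2=s+t\le\|w\|\sum_{\alpha_j>0}\alpha_j$, which proves minimality.

Replace $(x,1)$ by $(-x,-1)$. By symmetry, $N(u)=-N'(-u)$ is a minimizer. The two first layers differ by a sign, so the sub-networks can be taken identical, and both stable ranks are $1+O(t^2)$. Yet $N'(x)-N(x)=t$. Thus $\eta$ in Theorem 12 cannot be replaced by a constant multiple of the stable-rank excess.

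## Appendix B. Additional related work

**Low-rank bias.** Comparing a minimizer with a padded and rescaled teacher is the method of Timor et al. (2023), and Lemma 7 adapts it. Their bound on the stable rank tends to $1$ for nonnegative labels, whereas their classification bound tends to $\sqrt2$.

Jacot (2023) shows that a squared norm of $kL+O(1)$ and a Jacobian of rank $k$ force most layers to have $k$ singular values within $O(L^{-1/2})$ of $1$. Lemma 8 is similar in spirit. A scalar output has Jacobian rank at most one, so we obtain the second direction from the two signs.

**Norm-based generalization.** Sellke (2023) refines the depth factor that multiplies the product of Frobenius norms. Ledent et al. (2025) exploit low rank, with bounds that depend on the width. Shamir (2026) gives a width-free bound in terms of the product of spectral norms and the stable ranks, with sample complexity of order $\epsilon^{-4}$.

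The norm bound (6) does not confine the spectral product to $\Lambda$. For example, a layer with rows $(1,-s)$ and $(-s,1)$, followed by the ReLU, fixes $e_1$ and $e_2$. Repeating it gives an interpolant with $\Pi=\rho$ and spectral product $\exp\big((\sqrt2+o(1))\sqrt{L\ln\rho}\big)$ for fixed $\rho>1$. This is why we follow individual inputs.

**Compression.** Combining robustness to layerwise noise with a short description follows Arora et al. (2018) and Wei and Ma (2020). Random descriptions of networks were developed by Daniely and Granot (2019, 2024).

The closest construction to Lemma 11 is that of Shamir (2026). He also samples neurons using weights from adjacent layers, and he also leaves the full-width reconstruction matrix out of the description. We obtain a nearly quadratic dependence on accuracy by sampling at several precisions, as in multilevel Monte Carlo (Giles, 2008). Describing a linear function by perceptron updates follows Zhang (2002). The two-sample argument in Theorem 5 goes back to Vapnik and Chervonenkis (1971).

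## Appendix C. Omitted proofs

### C.1 Proof of Lemma 7

Multiplying the layers by positive factors with product one preserves both the function and $\Pi$. Among these rescalings, the arithmetic–geometric mean inequality shows that the total squared norm is least exactly when all layer norms are equal. In particular, a minimizer has equal layer norms (Timor et al., 2023).

To increase the depth, replace the readout $w$ by a hidden layer with rows $w_+$ and $(-w)_+$, the positive and negative parts of $w$. This preserves its Frobenius norm. The inputs to this layer are nonnegative, so its ReLU acts as the identity. Follow it by as many $2\times2$ identity layers as needed and by the readout $(1,-1)$.

Each added layer has norm $\sqrt2$, so the function and $\Pi$ are unchanged. Equalizing the layer norms proves the first claim, and comparison with $\hat\theta$ proves the second.

The teacher has $\Pi\le\rho$. If both labels occur, then $d\ge2$, because a network of width one cannot take both signs. This gives the first case of (6).

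If the only label is $y$, pad the teacher by carrying $yN^*$ through a single neuron with unit weights, where $N^*$ is the teacher's output, and use the readout $y$. The product of the layer norms remains at most $B^{L^*}$. This gives the second case. ∎

### C.2 Proof of Lemma 8

We first prove an inequality for one layer. Let $v$ be any vector, taken nonnegative if $\ell=L$. Let $\alpha h_{\ell-1}$, with $\alpha\ge0$, be the point of the ray $\mathbb R_+h_{\ell-1}$ nearest to $v$. We claim that
$$\|\sigma_\ell(W_\ell v)-\alpha h_\ell\|\le s_\ell\,\|v-\alpha h_{\ell-1}\|.\tag{8}$$
If $h_{\ell-1}=0$, then $s_\ell=b$ and the claim is immediate. Otherwise put $u=h_{\ell-1}/\|h_{\ell-1}\|$.

Suppose first that $\langle u,v\rangle\ge0$, as is always the case when $\ell=L$. The residual $e=v-\alpha h_{\ell-1}$ is orthogonal to $u$. Hence
$$\|W_\ell e\|^2\le(b^2-\|W_\ell u\|^2)\|e\|^2\le s_\ell^2\|e\|^2.$$
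Since $\sigma_\ell$ is positively homogeneous and $1$-Lipschitz, (8) follows.

Suppose instead that $\langle u,v\rangle<0$. Then $\alpha=0$ and $\ell<L$. Put $u'=v/\|v\|$. For a row $w$ of $W_\ell$, let $p=(w^\top u)_+$ and $p'=(w^\top u')_+$. Then
$$p^2+p'^2=w^\top(pu+p'u')\le\|w\|\sqrt{p^2+p'^2},$$
so $p^2+p'^2\le\|w\|^2$. Summing over the rows gives $r_\ell^2+\|\sigma_\ell(W_\ell u')\|^2\le b^2$, which is (8).

Now apply (8) to the activations of $x'$. Their distance from the ray $\mathbb R_+h_\ell(x)$ is at most $1$ at the input. It is at least $\gamma$ at the output, because the signs are opposite. Hence $\prod_\ell s_\ell\ge\gamma$. Also $\prod_\ell r_\ell=|N(x)|/\|x\|\ge\gamma$.

Write $\max(r_\ell,s_\ell)^2=\frac{b^2}2(1+t_\ell)$ with $t_\ell\in[0,1]$, so that $r_\ell s_\ell=\frac{b^2}2\sqrt{1-t_\ell^2}$. Let $\bar t$ be the mean of the $t_\ell$. The arithmetic–geometric mean inequality and convexity of the square give
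$$(\gamma/R)^4\le\prod_\ell(1-t_\ell^2)\le(1-\bar t^{\,2})^L .$$
Thus $R\ge\gamma$ and $\bar t\le\sqrt{1-(R/\gamma)^{-4/L}}$. Finally,
$$P_L=R\prod_\ell\sqrt{1+t_\ell}\le R(1+\bar t)^{L/2}\le\gamma\,\Lambda_L(R/\gamma).\qquad∎$$

### C.3 Proof of Lemma 9

Let $\alpha_\ell h_\ell$ be the point of $\mathbb R_+h_\ell$ nearest to $\tilde h_\ell$. Put
$$e_\ell=\|\tilde h_\ell-\alpha_\ell h_\ell\|,\qquad D_\ell=\|\tilde h_\ell-h_\ell\|,\qquad S_\ell=\sum_{j\le\ell}\|\zeta_j\|/P_j .$$
By (8),
$$e_\ell\le\|\tilde h_\ell-\alpha_{\ell-1}h_\ell\|\le s_\ell e_{\ell-1}+\|\zeta_\ell\|.$$
By induction, the right side is at most $P_\ell S_\ell$. Projection onto a ray is nonexpansive, so
$$\|(\alpha_{\ell-1}-1)h_\ell\|=r_\ell\|(\alpha_{\ell-1}-1)h_{\ell-1}\|\le r_\ell D_{\ell-1}.$$
Therefore $D_\ell\le r_\ell D_{\ell-1}+P_\ell S_\ell$, and hence $D_\ell\le\ell P_\ell S_\ell$. This proves the first claim.

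For the second, suppose inductively that $\|\tilde h_j\|\le2P_j$ for $j<\ell$. By (5), for $2\le j\le\ell$ we have
$$\|\zeta_j\|\le2\delta b^2P_{j-2}\le4\delta P_j.$$
Thus $D_\ell\le4L^2\delta P_\ell\le P_\ell$. This gives $\|\tilde h_\ell\|\le2P_\ell$ and closes the induction. ∎

### C.4 Proof of Lemma 10

If the training set has one label, every gain is at most $b^L=B^{L^*}$, and Lemma 9 applies directly. Assume that both labels occur, and put $\gamma=1-1/L\ge e^{-2/L}$.

If $|h_L|\ge\gamma$, apply Lemma 8 with a training input of the opposite sign. By (3), the gain at $x$ is at most $26\Lambda$. Lemma 9 gives the claim.

Now suppose that $|\tilde h_L|\ge\gamma$. We realize the perturbed pass by a wider network $\theta'$. For each $\ell$ with $\zeta_\ell\ne0$, add one neuron to layer $\ell-1$, connected only to the original units of the adjacent layers. Give it the incoming and outgoing weights
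$$\sqrt\delta\,b\,\frac{\tilde h_{\ell-2}}{\|\tilde h_{\ell-2}\|}\qquad\text{and}\qquad\frac{\zeta_\ell}{\sqrt\delta\,b\,\|\tilde h_{\ell-2}\|}.$$
Both vectors have norm at most $\sqrt\delta\,b$. Thus $N(x;\theta')=\tilde h_L$, and $\theta'$ is $b'$-bounded with $b'=b\sqrt{1+2\delta}$. In particular,
$$(b'/\sqrt2)^L\le\rho e^{L\delta}\le\rho e^{1/L}.$$

At every input, the original units of $\theta'$ follow a perturbed pass of $\hat\theta$ of size at most $\delta$. At training inputs, $\hat\theta$ has gain at most $\Lambda$. By Lemma 9, $\theta'$ therefore fits the training labels to within $4L^2\delta\Lambda\le1/L$. So Lemma 8 applies to $\theta'$ at $x$, and (3) bounds its gain by $26\Lambda$.

Finally, perturb $\theta'$ at $x$ by cancelling the contribution of each added neuron to the next layer. This pass has size at most $\delta$ with respect to $b'$, and its output is $h_L$. Lemma 9 for $\theta'$ gives $|\tilde h_L-h_L|\le104L^2\Lambda\delta$. ∎

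### C.5 Proof of Lemma 11

By homogeneity we may take $b=1$. Descriptions will use an alphabet of $2|Z|+1$ symbols: the signed elements of $Z$ and a blank.

**Describing a linear function.** Let $\phi$ be a known map from $Z$ to a Euclidean space, and let $\|u\|\le1$. For each $k\ge1$, there is a vector $u^{[k]}$, determined by $\phi$ and $4^k$ symbols, such that
$$|\langle u-u^{[k]},\phi(x)\rangle|\le2^{-k}\|\phi(x)\|\qquad(x\in Z).\tag{9}$$
To find it, start at zero. Whenever (9) fails at some $x$, add $\pm2^{-k}\phi(x)/\|\phi(x)\|$, with the sign of the inner product in (9). Each update lowers the squared distance to $u$ by more than $4^{-k}$, so there are at most $4^k$ updates.

**Compressing one layer.** We construct feature maps $\phi_{\ell-1}$ on $Z$ and matrices $V_\ell$ with $\|V_\ell\|_F\le1$. The perturbed pre-activation of layer $\ell$ will be $V_\ell\phi_{\ell-1}$. Only the feature maps are described. Start with $\phi_0(x)=x$ and $V_1=W_1$.

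At step $\ell\le L-1$, write $\phi=\phi_{\ell-1}$ and $\tilde h_\ell=(V_\ell\phi)_+$. Let $v_j$ be the rows of $V_\ell$, and let $w_j$ be the columns of $W_{\ell+1}$. Choose a probability vector $p$ with
$$2p_j\ge\|v_j\|^2+\|w_j\|^2,$$
and discard indices with $p_j=0$. The vectors $u_j=v_j/\sqrt{2p_j}$ and $o_j=w_j/\sqrt{2p_j}$ have norm at most $1$. With $f_j=\langle u_j,\phi\rangle_+$, we have
$$W_{\ell+1}\tilde h_\ell=2\sum_jp_jo_jf_j,\qquad\|\tilde h_\ell\|^2=2\sum_jp_jf_j^2 .$$

Approximate each $f_j$ from below. Put $f_{j,0}=0$, and for $1\le k\le K$ let
$$f_{j,k}=\max_{1\le i\le k}\big(\langle u_j^{[i]},\phi\rangle-2^{-i}\|\phi\|\big)_+,\qquad g_{j,k}=f_{j,k}-f_{j,k-1}.$$
By (9), on $Z$ we have $0\le f_j-f_{j,k}\le2^{1-k}\|\phi\|$ for all $0\le k\le K$. Consequently,
$$0\le g_{j,k}\le2^{2-k}\|\phi\|,\qquad\sum_kg_{j,k}^2\le f_j^2 .\tag{10}$$
Given $\phi$, the function $g_{j,k}$ is described by at most $\frac43\,4^k$ symbols.

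Let $m_k=4^{K-k}$. For $1\le k\le K$ and $1\le t\le m_k$, draw independent indices $J_{k,t}\sim p$. Define the coordinates of $\phi_\ell$ and the columns of $V_{\ell+1}$ by
$$(\phi_\ell)_{k,t}=\sqrt{4K/m_k}\;g_{J_{k,t},k},\qquad(V_{\ell+1})_{k,t}=\frac{o_{J_{k,t}}}{\sqrt{Km_k}}.$$
Then $\|V_{\ell+1}\|_F\le1$. Given $\phi_{\ell-1}$, the map $\phi_\ell$ is described by at most $\frac43K4^K$ symbols.

**The error of one step.** Fix $x\in Z$, and let $\mathbb E_\ell$ denote expectation over step $\ell$ given the earlier steps. By (10),
$$\mathbb E_\ell\|\phi_\ell\|^2=4K\sum_{j,k}p_jg_{j,k}^2\le2K\|\tilde h_\ell\|^2 .\tag{11}$$
Put $\zeta_{\ell+1}=V_{\ell+1}\phi_\ell-W_{\ell+1}\tilde h_\ell$. The vector
$$V_{\ell+1}\phi_\ell=\sum_k\frac2{m_k}\sum_t o_{J_{k,t}}\,g_{J_{k,t},k}$$
has mean $2\sum_jp_jo_jf_{j,K}$. Its squared bias is therefore at most $16\cdot4^{-K}\|\phi\|^2$. By independence and (10), its total variance is at most
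$$\sum_k\frac4{m_k}\,16\cdot4^{-k}\|\phi\|^2=64K4^{-K}\|\phi\|^2.$$
Hence
$$\mathbb E_\ell\|\zeta_{\ell+1}\|^2\le80K4^{-K}\|\phi_{\ell-1}\|^2 .\tag{12}$$

**The readout.** The matrix $V_L$ is a single row of norm at most $1$. Apply (9) to it with $k=K$, and let $G=\langle V_L^{[K]},\phi_{L-1}\rangle$. Include the additional error in $\zeta_L$.

By (11) and $\|\tilde h_{L-1}\|\le\|\phi_{L-2}\|$, the conditional second moment of this additional error is at most $2K4^{-K}\|\phi_{L-2}\|^2$. By Minkowski's inequality, (12) remains valid with $128$ in place of $80$.

**Conclusion.** The function $G$ is determined by at most
$$\tfrac43(L-1)K4^K+4^K\le2LK4^K$$
symbols. The decoding rule depends only on $Z$, $L$ and $K$. Let $\mathcal G$ be the set of all functions it can produce.

For $\ell\ge2$, combine (12) with (11) at step $\ell-1$:
$$\mathbb E_{\ell-1}\mathbb E_\ell\|\zeta_{\ell+1}\|^2\le256K^24^{-K}\|\tilde h_{\ell-1}\|^2 .$$
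The same bound holds for $\mathbb E_1\|\zeta_2\|^2$, because $\phi_0=\tilde h_0$. The vector $\tilde h_{\ell-1}$ is determined before step $\ell-1$. If it is zero, then $\zeta_{\ell+1}=0$ almost surely. Thus each ratio $\|\zeta_{\ell+1}\|^2/\|\tilde h_{\ell-1}\|^2$, with $0/0=0$, has expectation at most $256K^24^{-K}$.

Since $\zeta_1=0$, the squared size $\delta(x)^2$ is the maximum of these $L-1$ ratios. Bounding the maximum by the sum proves the lemma. ∎
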